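# Tilted cover-based bounds on probability of overfitting and a range where their exponent is exact

Claude

*Autonomous unpublished manuscript*

Since the work of Vapnik and Chervonenkis [1], the gap between generalization bounds and actual overfitting has been a central concern of learning theory. The combinatorial approach narrows it by means of protective and prohibitive sets [2, 3]. Frey and Tolstikhin [4] attached these sets to clusters of similar classifiers. Vorontsov, Frey and Sokolov [5] compared each classifier with one better rival. Exact values are computable for special families such as one-dimensional thresholds [6]. Local complexities [7, 8] apply much more widely, but lose constant factors in the confidence term. None of the general bounds above is guaranteed to decay at the same exponential rate as the probability it estimates.

This note strengthens the splitting and similarity bound of [4] for empirical risk minimization (ERM) and proves such a guarantee. The new bound is never larger than the old one. It needs neither connectivity nor equal error counts within clusters, and it has a version computable in polynomial time.

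For equal train and test sizes the guarantee reads as follows. Let a set $A$ of classifiers on $L$ objects have a fixed least error rate $\nu\in(0,1/2]$. Suppose that the overfitting threshold $\varepsilon$ stays below $\frac65\nu$ by a fixed margin and that $L\varepsilon^2/\ln(L|A|)\to\infty$. Then the computable bound equals $Q^{1-o(1)}$, where $Q$ is the true probability of overfitting. This holds for every such $A$ and every way of breaking ties. Unless P = NP, no polynomial-time bound has this property with a constant larger than $6/5$.

Exponential weights, their entropy dual and the change of measure used below are classical [9, 10]. For a fixed model and independent observations, large deviations of empirical minimizers are studied in [11, 12, 13]. Here the set of classifiers varies arbitrarily with $L$, and a single training error may decide which classifier is chosen. The main new step is an exchange argument (Lemma 5), which shows that such near-ties do not affect the exponent in the stated range.

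Let $\mathbb X=\{1,\dots,L\}$. We identify a classifier $a\in A$ with the set of objects on which it errs, and write $\bar a=\mathbb X\setminus a$. The train sample $X$ is a uniformly random subset of size $\ell$, with indicator vector $x$. Its complement $\bar X$ has size $k=L-\ell$. Probability and expectation over $X$ are denoted by $\mathsf P$ and $\mathsf E$, and $[\,\cdot\,]$ is an indicator. Put $p=\ell/L$ and $q=k/L$, and for $z\in\mathbb R^L$ put
$$z(S)=\sum_{j\in S}z_j,\qquad D(a,z)=p|a|-z(a).$$
The test error rate of $a$ minus its train error rate is $\delta(a,X)=D(a,x)/(pqL)$. For $0<\varepsilon\le1$, the *probability of overfitting* of a learning algorithm $\mu$ is therefore
$$Q_\varepsilon(\mu)=\mathsf P[D(\mu X,x)\ge\Delta],\qquad \Delta=pqL\varepsilon. \tag{1}$$
An algorithm is an *ERM* if $\mu X$ minimizes $x(a)$ over $A$. It is *pessimistic* if ties go to the largest $|a|$.

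Sets $X_i$ and $X_i'$ are *protective* and *prohibitive* for a cluster $A_i\subset A$ if $\mu X\in A_i$ implies $X_i\subset X$ and $X_i'\subset\bar X$. Empty sets always qualify. Theorem 1 of [4] concerns partitions into clusters with equal error counts, and can be written as
$$Q_\varepsilon(\mu)\le\sum_{i=1}^t\mathsf E\chi_i,\qquad 
\chi_i=[X_i\subset X]\,[X_i'\subset\bar X]\,\big[\max_{a\in A_i}\delta(a,X)\ge\varepsilon\big]. \tag{2}$$
The term $\mathsf E\chi_i$ appears there as $P_iQ_{\varepsilon_i}(A_i)$. Competition between classifiers enters (2) only through objects that are forced into one of the two samples. We let every object take part, with a real weight.

**Definition 1.** *An $r$-cover is a representation $A=A_1\cup\dots\cup A_t$ with centres $a_i\in A_i$ such that $|a\triangle a_i|\le r$ for all $a\in A_i$. One of the centres is required to have the least number of errors in $A$.*

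Every partition is an $r$-cover for some $r\le L$, and the singletons form a $0$-cover. For $\lambda\in[0,L]^{t+1}$ define
$$
\begin{gathered}
g_{i0}(z)=D(a_i,z)-\Delta+r,\qquad g_{im}(z)=z(a_m)-z(a_i)+r\quad(1\le m\le t),\\
W_i^\lambda=\exp\sum_{m=0}^t\lambda_mg_{im}(x).
\end{gathered} \tag{3}
$$

**Theorem 1 (Tilted cover bound).** *For every ERM $\mu$, every $r$-cover and every choice of protective and prohibitive sets,*
$$Q_\varepsilon(\mu)\le\sum_{i=1}^t\min_\lambda\mathsf E\big(W_i^\lambda\chi_i\big)\le B_\varepsilon:=\sum_{i=1}^t\min_\lambda\mathsf EW_i^\lambda. \tag{4}$$
*The middle sum does not exceed the bound (2). Given the centres and $r$, the number $B_\varepsilon$ can be computed within a factor of $2$ in time polynomial in $t$ and $L$.*

*Proof.* Suppose that $\mu X\in A_i$ is overfitted. Then $\chi_i=1$. Also $D(a_i,x)\ge\Delta-r$ and $x(a_i)\le x(\mu X)+r\le x(a_m)+r$ for all $m$, so $W_i^\lambda\ge1$. Summing over $i$ gives (4). The choice $\lambda=0$ gives (2).

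Write $W_i^\lambda=e^{h_0}\prod_{j\in X}e^{h_j}$, where the $h_j$ are linear in $\lambda$. Then $\binom L\ell e^{-h_0}\mathsf EW_i^\lambda$ is the coefficient of $s^\ell$ in $\prod_j(1+se^{h_j})$, which takes $O(L^2)$ operations on positive numbers to evaluate. The function $\ln\mathsf EW_i^\lambda$ is convex in $\lambda$, with partial derivatives at most $2L$ in absolute value. The ellipsoid method minimizes it over the box to within $\ln2$ in polynomial time. ∎

The accuracy of (4) is described by the functions
$$\varphi(y)=y\ln\frac yp+(1-y)\ln\frac{1-y}q,\qquad \psi(y)=\frac{\varphi(y)}{|y-p|},\qquad 0\le y\le1,$$
with $\psi(p)=0$. We have $\varphi(p)=\varphi'(p)=0$ and $\varphi''(y)=1/(y(1-y))$. Hence $\varphi(y)\ge2(y-p)^2$, and $\psi$ is continuous and grows as $y$ moves away from $p$.

**Definition 2.** *For $p,\nu\in(0,1)$ and $\varepsilon>0$ put*
$$u=p-\frac{pq\varepsilon}{\nu},\qquad v=p+\frac{pq\varepsilon}{1-\nu}. \tag{5}$$
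*The triple $(p,\nu,\varepsilon)$ is subcritical if $u>0$, $v<1$, and*
$$|\varphi'(u)|<\psi(0),\qquad \psi(u)+\psi(v)<\min\{\psi(0),\psi(1)\}. \tag{6}$$

**Lemma 2.** *For all $p,\nu$, the triple is subcritical for small $\varepsilon$, and decreasing $\varepsilon$ preserves subcriticality. If $p,\nu\le1/2$, the triple is subcritical exactly when $\varepsilon<c_p\nu$, where*
$$c_p=\frac{1-q^{1/p}}{q+p\,q^{1/p}}. \tag{7}$$
*In particular, $c_{1/2}=6/5$, and $c_p\to1-1/e$ as $p\to0$.*

*Proof.* The left sides of (6) increase with $\varepsilon$ and vanish at $\varepsilon=0$. This proves the first assertion.

Put $s=q^{1/p}$, so that $\psi(0)=-\ln s$. The first inequality in (6) reads $sp(1-u)<qu$. It is equivalent to $u>ps/(q+ps)$, and so to $\varepsilon<c_p\nu$.

Assume this inequality and let $p,\nu\le1/2$. With $d=p-u$ we have $v\le p+d<1$. On $[0,d]$ the function $y\mapsto\varphi''(p-y)$ is increasing and is at least $\varphi''(p+y)$. Integration gives $\psi(v)\le\psi(p+d)\le\psi(u)\le|\varphi'(u)|/2$. Finally $\psi(0)\le\psi(1)$, because $-\ln(1-y)/y$ is increasing and $p\le q$. The second inequality in (6) follows. ∎

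Let $Z=\{z\in[0,1]^L:z(\mathbb X)=\ell\}$ be the set of fractional train samples. Put
$$J(z)=\sum_j\varphi(z_j),\qquad \tau(a,z)=z(a)-\min_m z(a_m),\qquad F=\Delta-r-1,$$
$$I=\min\{J(z):\ z\in Z,\ a\text{ is a centre},\ D(a,z)\ge F,\ \tau(a,z)\le r+1\}. \tag{8}$$

**Theorem 3 (Exactness of the exponent).** *For every compact set $\mathcal K$ of subcritical triples there are $C,\theta_0>0$ with the following property. Let $\nu=\min_{a\in A}|a|/L$, let $(p,\nu,\varepsilon_0)\in\mathcal K$, and let $0<\varepsilon\le\varepsilon_0$. Suppose that an $r$-cover of $A$ satisfies*
$$\theta:=\Big(\frac{\ln(tL)}{L\varepsilon^2}\Big)^{1/3}+\Big(\frac r{L\varepsilon}\Big)^{1/2}\le\theta_0 .$$
*Then, for every ERM $\mu$,*
$$e^{-(1+C\theta)I}\le Q_\varepsilon(\mu)\le B_\varepsilon\le e^{-(1-C\theta)I}. \tag{9}$$
*Consequently $B_\varepsilon\le Q_\varepsilon(\mu)^{1-2C\theta}$.*

For a set of VC dimension $d\ge1$, the singleton cover has $t\le(L+1)^d$. In the subcritical range the exponent is then asymptotically exact whenever $L\varepsilon^2/(d\ln L)\to\infty$.

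We assume the hypotheses of Theorem 3 until its proof is complete. The letters $c$ and $C$ denote positive constants that depend only on $\mathcal K$ and may change from line to line. The conditions $u>0$ and $v<1$ imply $\varepsilon<1$. For $\theta\le1$ this gives
$$\ln(tL)\le\theta^3L\varepsilon^2,\qquad r+1\le3\theta^2L\varepsilon. \tag{10}$$
We take $\theta_0$ small enough that $F\ge\Delta/2$.

In the proof, $u$ and $v$ denote the values (5) with $F/(pqL)$ in place of $\varepsilon$. By monotonicity and compactness, both inequalities (6) hold with a margin $c$, and $|\varphi'(u)|+\psi(u)+\psi(v)\le C\varepsilon$. Set
$$J_*=F\big(\psi(u)+\psi(v)\big)\le CL\varepsilon^2.$$

For $y\in Z$, let $\mathsf P_y$ be the law of independent Bernoulli variables $x_j$ with means $y_j$. We write $\mathsf P_p$ when all the means equal $p$. If a sum of independent Bernoulli variables has an integer mean, that mean is a most probable value [14]. Therefore
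$$\mathsf P_y[x(\mathbb X)=\ell]\ge\frac1{L+1}\qquad(y\in Z). \tag{11}$$
The law $\mathsf P$ is $\mathsf P_p$ conditioned on $x(\mathbb X)=\ell$.

**Lemma 4.** *Some pair feasible in (8) has $\tau=0$ and $J=J_*$. Moreover, $cL\varepsilon^2\le I\le J_*$ and $B_\varepsilon\le t(L+1)e^{-I}$.*

*Proof.* Let $a_*$ be a centre with $\nu L$ errors, and let $z$ equal $u$ on $a_*$ and $v$ elsewhere. Then $z\in Z$, $J(z)=J_*$ and $D(a_*,z)=F$. A centre $a$ minimizing $z(a)$ has $\tau(a,z)=0$. It also has $D(a,z)\ge F$, since $|a|\ge|a_*|$. This gives the required pair.

Every feasible pair satisfies $F\le\sum_j|z_j-p|\le\sqrt{LJ(z)/2}$, so $I\ge cL\varepsilon^2$. On $Z$ we have $J\le-L(p\ln p+q\ln q)<L$, so $I<L$.

Use (11) and the identity $\ln(q+pe^h)=\max_{0\le y\le1}(hy-\varphi(y))$. For every real $\beta$ they give
$$\mathsf EW_i^\lambda\le(L+1)\exp\max_{z\in[0,1]^L}\Big\{\sum_m\lambda_mg_{im}(z)+\beta\big(z(\mathbb X)-\ell\big)-J(z)\Big\}.$$
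The expression in braces is affine in $(\lambda,\beta)$, and is continuous and concave in $z$ on a compact convex set. By the minimax theorem,
$$\min_\lambda\mathsf EW_i^\lambda\le(L+1)\exp\Big(-\min_{z\in Z}\Big\{J(z)+L\sum_m\max(0,-g_{im}(z))\Big\}\Big).$$
If all $g_{im}(z)\ge-1$, then $(a_i,z)$ is feasible in (8) and $J(z)\ge I$. Otherwise the last expression in braces exceeds $L>I$. Summing over $i$ completes the proof. ∎

For the lower bound we will round a fractional sample at random. The danger is that rounding makes ERM choose a classifier that overfits much less. The next lemma will show that such a rival either already has a larger training error or differs from the current classifier on enough training mass to be handicapped cheaply.

**Lemma 5 (Exchange inequality).** *Let $\Lambda>0$. Let $(a,z)$ minimize $J(z)+\Lambda\tau(a,z)$ over all centres $a$ and all $z\in Z$ with $D(a,z)\ge F$. Then*
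$$z(a)\ge cL,\qquad |\bar a|-z(\bar a)\ge cL. \tag{12}$$
*Every centre $b$ with $|b|\le|a|$ and $U:=F-D(b,z)>0$ satisfies*
$$c\,\varepsilon U\le\Lambda\big(z(b)-z(a)\big)+C\varepsilon^2z(a\triangle b). \tag{13}$$
*The constants do not depend on $\Lambda$.*

*Proof.* By Lemma 4, $J(z)\le J_*$. Let $\bar u<p<\bar v$ be the averages of $z$ over $a$ and $\bar a$, so that $D(a,z)=|a|(p-\bar u)=|\bar a|(\bar v-p)$. Jensen's inequality gives $J(z)\ge F(\psi(\bar u)+\psi(\bar v))$. Hence
$$\psi(\bar u)+\psi(\bar v)\le\psi(u)+\psi(v).$$
The margin in the second inequality of (6) forces $\bar u\ge c$ and $\bar v\le1-c$. Also $\bar v-p\le\psi(\bar v)/2\le C\varepsilon$. It follows that $\varphi'(\bar v)\le C\varepsilon$ and $|\bar a|\ge F/(\bar v-p)\ge cL$. Since $|a|\ge\nu L$, this proves (12).

For (13), put
$$T=\{j\in a\setminus b:z_j<p\},\qquad T'=\{j\in b\setminus a:z_j>p\}.$$
Let $R$ and $R'$ be the sums of $|z_j-p|$ over $T$ and $T'$. Then $U\le D(a,z)-D(b,z)\le R+R'$, so $\omega=U/(R+R')$ lies in $(0,1]$. We change $z$ into $z'$ in three steps.

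1. Move each $z_j$ with $j\in T\cup T'$ a fraction $\omega$ of the way to $p$. By convexity, $J$ decreases by at least $\omega\sum_{j\in T\cup T'}\varphi(z_j)$.
2. Remove mass $\omega R$ from $b$ by lowering its largest coordinates to a common level. In total $b$ has now lost mass $U$, so its average is $p-F/|b|\ge u$. The level is at least this average. Thus $J$ increases by at most $\omega R|\varphi'(u)|$.
3. Add mass $\omega R'$ to $\bar b$ by raising its smallest coordinates to a common level. In total $\bar b$ has now gained mass $U$, so its average is $p+F/|\bar b|\le\bar v$. The level is at most this average. Thus $J$ increases by at most $\omega R'\varphi'(\bar v)$.

The last two steps are possible because $u>0$ and $\bar v<1$. We obtain $z'\in Z$ with $D(b,z')=F$. Coordinates have only decreased on $b$ and only increased on $\bar b$, so no difference $z(b)-z(a_m)$ has increased. Hence
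$$\tau(b,z')\le\tau(b,z)=\tau(a,z)+z(b)-z(a).$$
Put $\beta_j=|\varphi'(u)|$ on $T$ and $\beta_j=\varphi'(\bar v)$ on $T'$. The minimality of $(a,z)$ yields
$$\omega\sum_{j\in T\cup T'}\big(\varphi(z_j)-\beta_j|z_j-p|\big)\le\Lambda\big(z(b)-z(a)\big). \tag{14}$$

We claim that each summand is at least $c\varepsilon|z_j-p|-C\varepsilon^2z_j$. By the margin in the first inequality of (6), there is a constant $c_0\in(0,p)$ such that $\psi(y)\ge|\varphi'(u)|+c$ for $y\le c_0$. If $z_j\le c_0$, then $j\in T$ and the summand is at least $c|z_j-p|$. If $z_j>c_0$, then $\beta_j\le C\varepsilon$ gives
$$\varphi(z_j)-(\beta_j+c\varepsilon)|z_j-p|\ge2(z_j-p)^2-C\varepsilon|z_j-p|\ge-C\varepsilon^2\ge-\frac C{c_0}\varepsilon^2z_j .$$
This proves the claim. Substituting it into (14) gives (13), because $\omega(R+R')=U$ and $\omega\le1$. ∎

*Proof of Theorem 3.* The upper bounds in (9) follow from Theorem 1, Lemma 4 and (10). For the lower bound put
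$$\eta=M\theta\varepsilon,\qquad \Lambda=K\varepsilon^2\,\frac{1-2\eta}{\eta}.$$
We will fix the constant $K$ first, then $M\ge1$, and then $\theta_0$. In particular we may assume that $\eta$ is as small as needed.

Take $(a,z)$ from Lemma 5. Comparison with the pair from Lemma 4 and with a minimizer of (8) gives
$$\tau(a,z)\le J_*/\Lambda\le C\eta L/K,\qquad J(z)\le\min\{J_*,\ I+\Lambda(r+1)\}. \tag{15}$$
Fix $K$ at least as large as the constant $C$ in (13), and large enough that $\tau(a,z)\le\eta z(a)$. This is possible by (12).

Next shift some training mass in favour of $a$:
$$y_j=\begin{cases}(1-4\eta)z_j,&j\in a,\\ z_j+\eta'(1-z_j),&j\notin a,\end{cases}
\qquad \eta'=\frac{4\eta\,z(a)}{|\bar a|-z(\bar a)}\le C\eta .$$
We may assume $\eta,\eta'\le1/8$, so that $y\in Z$. Put $G=\ln\big(4(t+1)(L+1)\big)\le C\theta^3L\varepsilon^2$.

Call a vector $x$ in the support of $\mathsf P_y$ *good* if $x(\mathbb X)=\ell$ and the following inequalities hold for all centres $b$:
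$$
\begin{aligned}
x(S)&\le(1-3\eta)z(S)+G/\eta&&\text{for }S=a\text{ and }S=a\setminus b,\\
x(S)&\ge(1-\eta)z(S)-G/\eta&&\text{for }S=b\setminus a,\\
\ln\big(\mathsf P_y(x)/\mathsf P_p(x)\big)&\le(1+C\theta)J(y)+G/\theta .
\end{aligned} \tag{16}
$$

Each of these at most $2t+2$ inequalities fails with $\mathsf P_y$-probability at most $e^{-G}$. For the first two lines, the mean of $e^{\pm\eta x(S)}$ is at most $\exp((\pm\eta+\eta^2)y(S))$. Apply Markov's inequality, together with $(1+\eta)(1-4\eta)\le1-3\eta$ on $a$ and $y\ge z$ on $\bar a$. In the third line the left side is a sum of independent terms $\xi_j\le C$. The term $\xi_j$ has mean $\varphi(y_j)$ and second moment
$$y_j\ln^2\frac{y_j}p+(1-y_j)\ln^2\frac{1-y_j}q\le C(y_j-p)^2\le C\varphi(y_j).$$
The mean of $e^{\theta\xi_j}$ is therefore at most $\exp(\theta(1+C\theta)\varphi(y_j))$, and Markov's inequality applies again. By (11),
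$$\mathsf P_y[x\text{ is good}]\ge\frac1{2(L+1)}. \tag{17}$$

We now show that every ERM overfits on every good sample. Let $b$ be the centre of a cluster containing $\mu X$. Then $x(b)\le x(a)+r$, and (16) gives
$$(1-2\eta)\big(z(b)-z(a)\big)+\eta\,z(a\triangle b)\le r+2G/\eta\le C\theta^2L\varepsilon .$$
Suppose that $|b|\le|a|$ and $U=F-D(b,z)>0$. Multiplying (13) by $\eta/(K\varepsilon^2)$ shows that the left side above is at least $c\eta U/(K\varepsilon)$. Thus $U\le CK\theta L\varepsilon$. The same estimate is trivial if $U\le0$. So for $|b|\le|a|$,
$$p|b|-z(a)\ge D(b,z)-\tau(a,z)\ge F-CK\theta L\varepsilon-\eta z(a).$$
For $|b|>|a|$ the resulting bound also holds, since then $p|b|-z(a)\ge D(a,z)\ge F$. Using $x(\mu X)\le x(a)$, (16) and (10), we get in both cases
$$D(\mu X,x)\ge p|b|-r-x(a)\ge\Delta+2\eta z(a)-CK\theta L\varepsilon .$$
By (12), $2\eta z(a)\ge cM\theta L\varepsilon$. No constant so far depends on $M$, so we can fix $M$ such that $D(\mu X,x)\ge\Delta$. From here on $K$ and $M$ are absorbed into $C$.

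It remains to estimate $J(y)$. For every coordinate that was changed, convexity gives $\varphi(y_j)-\varphi(z_j)\le\varphi'(y_j)(y_j-z_j)$. The inequality $\ln w\le w-1$ gives
$$-y_j\varphi'(y_j)\le\frac{p-y_j}q,\qquad (1-y_j)\varphi'(y_j)\le\frac{y_j-p}p .$$
Use the first estimate on $a$, where $y_j-z_j=-\frac{4\eta}{1-4\eta}y_j$. Use the second on $\bar a$, where $y_j-z_j=\frac{\eta'}{1-\eta'}(1-y_j)$. Then
$$J(y)-J(z)\le C\eta\sum_j|y_j-p|\le C\eta\big(\sqrt{LJ_*}+\eta L\big)\le C\theta L\varepsilon^2 .$$
By (10), $\Lambda(r+1)\le C\theta L\varepsilon^2$, so (15) yields $J(y)\le I+C\theta L\varepsilon^2$. The last line of (16) and (17) now give
$$Q_\varepsilon(\mu)\ge\mathsf P_p[x\text{ is good}]\ge\frac{e^{-(1+C\theta)J(y)-G/\theta}}{2(L+1)}\ge e^{-I-C\theta L\varepsilon^2}.$$
Since $I\ge cL\varepsilon^2$, this proves (9). The last assertion follows from $(1-C\theta)/(1+C\theta)\ge1-2C\theta$. ∎

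An upper limit on $\varepsilon$ is unavoidable. For larger $\varepsilon$, the most likely way to overfit may send a whole block of objects to the test sample. The choice made by ERM can then depend on a hard combinatorial problem about the remaining objects.

**Theorem 6 (Optimality of the constant).** *Fix rational $p,\nu\in(0,1)$ and $\varepsilon>0$ such that the values (5) satisfy $u>0$, $v<1$ and*
$$p|\varphi'(u)|>\varphi(0)+(v-p)\varphi'(v)-\varphi(v). \tag{18}$$
*Consider inputs $A$ with $|A|\le L^2$, $\min_{a\in A}|a|=\nu L$ and $\ell=pL$, and let $\mu$ be a pessimistic ERM. For some $\gamma>0$ it is NP-hard to compute a number $B$ with*
$$Q_\varepsilon(\mu)\le B\le Q_\varepsilon(\mu)^{1-\gamma}.$$
*The assumptions hold for every fixed rational ratio $\varepsilon/\nu\in(c_p,1/q)$ once $\nu$ is small enough. For $\ell=k$ they hold with $\varepsilon=1.23\,\nu$ and every rational $\nu\in(0,1/4]$.*

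*Proof.* Put $d=pq\varepsilon$. For $(\xi,w)$ near $(0,\nu)$ define the smooth function
$$f(\xi,w)=\xi\varphi(0)+(w-\xi)\,\varphi\Big(\frac{pw-d}{w-\xi}\Big)+(1-w)\,\varphi\Big(p+\frac d{1-w}\Big).$$
If $S\subset a$, $|S|=\xi L+O(1)$ and $|a|=wL+O(1)$, then
$$\mathsf P[X\cap S=\varnothing,\ D(a,x)\ge\Delta]=e^{-Lf(\xi,w)+O(\ln L)}. \tag{19}$$
To see this, sum over the values $x(a)\le p|a|-\Delta$ and apply Stirling's formula. The rate is convex in $x(a)/L$. Its derivative at the upper endpoint is close to $\varphi'(u)-\varphi'(v)<0$, so that endpoint dominates. The same formula holds if $X$ may contain one object of $S$, or must contain a given object outside $a$.

Differentiation gives $\partial_\xi f(0,\nu)=-\ln(1-u)>0$ and, by (18),
$$\frac{\mathrm d}{\mathrm d\xi}f(\xi,\nu+\xi)\Big|_{\xi=0}=\varphi(0)+p\varphi'(u)+(v-p)\varphi'(v)-\varphi(v)<0 .$$
So we can fix small positive rationals $\xi_0$ and then $\xi_1<\nu$ such that, on $[\xi_0,\xi_0+\xi_1]$, the function $f(\cdot,\nu+\xi_0)$ is positive, strictly increasing and smaller than $f(0,\nu)$.

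Take a graph with $n$ vertices, at least one edge, and independence number $\alpha n$. By the PCP theorem [15], there are constants $0<\alpha_1<\alpha_2<1$ for which it is NP-hard to distinguish $\alpha\le\alpha_1$ from $\alpha\ge\alpha_2$. We replace vertices by large blocks, an amplification of the kind used for approximate counting in [16].

Let $L$ be a constant multiple of $n^2$ that clears all denominators. Choose disjoint sets $S_0,S_1,V$ and one further object $o$, with
$$|S_0|=\xi_0L,\qquad |V|=\xi_1L,\qquad |S_1|=(\nu-\xi_1)L+1 .$$
Split $V$ into $n$ equal blocks, one per vertex. Let $A$ consist of $a=S_0\cup S_1\cup V$ and the classifiers
$$b_{jj'}=S_1\cup(V\setminus\{j,j'\})\cup\{o\},$$
where $j$ and $j'$ lie in adjacent blocks. Then $|A|\le L^2$ and $|b_{jj'}|=\nu L<|a|$.

Pessimistic ERM chooses $a$ exactly when $x(S_0)+x_j+x_{j'}\le x_o$ for all these pairs. This requires that $x(S_0)\le1$ and that the blocks met by $X$ form an independent set. Conversely, ERM chooses $a$ if these blocks form an independent set, $x(S_0)=0$ and $x_o=1$.

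Apply (19) to a largest independent set for a lower bound, and to all of the at most $2^n=e^{o(L)}$ independent sets for an upper bound. The probability that $a$ is chosen and overfitted is
$$\exp\big(-Lf(\xi_0+\xi_1(1-\alpha),\ \nu+\xi_0)+o(L)\big). \tag{20}$$
The classifiers $b_{jj'}$ contribute at most $e^{-Lf(0,\nu)+O(\ln L)}$, which is exponentially smaller. Thus $Q_\varepsilon(\mu)$ also has the form (20). The rates for $\alpha\le\alpha_1$ and $\alpha\ge\alpha_2$ are separated by a constant factor. For small $\gamma$, the number $B$ distinguishes the two cases.

If $\varepsilon/\nu\in(c_p,1/q)$ is fixed, then $u>0$ is fixed and $p|\varphi'(u)|>\varphi(0)$. As $\nu\to0$ we have $v\to p$, so (18) holds. For $p=1/2$, condition (18) reads $u/(1-u)<v(1-v)$. When $\varepsilon=1.23\,\nu$ and $\nu\le1/4$, the left side is below $0.239$ and the right side is above $0.239$. ∎

Lemma 2 and Theorems 3 and 6 show that, for rational $p\le1/2$, the constant $c_p$ is the largest one that works for all $\nu\le1/2$, unless P = NP. For an individual $\nu$ a gap remains. For example, when $\ell=k$ and $\nu\le1/4$, we have exactness below $1.2\,\nu$ and hardness at $1.23\,\nu$, and we do not locate the transition between them.

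The resulting procedure is as follows. Choose an $r$-cover, minimize the convex function $\ln\mathsf EW_i^\lambda$ for each centre, and add the values $\mathsf EW_i^\lambda$. Every $\lambda$ gives a valid bound, so the minimization may be stopped at any time. Any term may be replaced by the corresponding term of [4] when the latter is smaller. Theorem 3 concerns the exponent only. It gives no guarantee when $L\varepsilon^2=O(\ln(tL))$, although (4) remains valid there.

Two examples with $\ell=k$ compare (4) with earlier combinatorial bounds. In both, $\varepsilon$ is small and fixed and $L\to\infty$, so Theorem 3 applies to the singleton cover. By (19), a single classifier with $wL$ errors overfits with rate $H(w)=f(0,w)$. This rate strictly decreases in $w$ for $w\le1/2$, and $H(w)\sim\varepsilon^2/(8w(1-w))$ as $\varepsilon\to0$.

First let $A=\{a,b\}$, where $a\cap b=\varnothing$ and $|a|=\nu L<|b|=L/2$. Every partition allowed in [4] separates $a$ from $b$. ERM chooses $b$ whenever $X$ contains two objects of $b$, all but one object of $a$, and all but one of the remaining objects. Hence the protective and prohibitive sets of $b$ are empty, and the bound (2) is at least $e^{-LH(1/2)+o(L)}$. On the other hand, $b$ is chosen with an exponentially small probability that does not depend on $\varepsilon$. For small $\varepsilon$ this gives $Q_\varepsilon(\mu)=e^{-LH(\nu)+o(L)}$. So (2) captures at most the fraction $H(1/2)/H(\nu)$ of the true exponent. This fraction tends to $4\nu(1-\nu)$ as $\varepsilon\to0$, and can be made arbitrarily small.

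Second, no fixed number of rivals per classifier is enough, which rules out comparisons with a single rival as in [5]. Fix $n\ge2$, let $|a|=L/4$, and take $u,v$ from (5) with error rate $1/4$. Choose pairwise disjoint sets $T_m\subset a$ and $S_m\subset\bar a$ for $1\le m\le n$, with
$$|T_m|=\frac L{8n},\qquad v|S_m|=u|T_m|-\zeta L,\qquad \zeta>0.$$
Let $A$ consist of $a$ and the classifiers $b_m=(a\setminus T_m)\cup S_m$. Minimize $J$ over $Z$ subject to $D(a,z)\ge\Delta$ and any chosen subset of the comparisons $z(a)\le z(b_m)$. The problem involves only $2n+2$ groups of interchangeable objects, so by Stirling's formula its value is the exponent of the corresponding event.

As $\zeta\to0$, the minimizer tends to $u$ on $a$ and $v$ on $\bar a$, and the rate tends to $H(1/4)$. The rates $H(|b_m|/L)$ stay larger by a fixed amount, so for small $\zeta$ the exponent of $Q_\varepsilon(\mu)$ is the value with all $n$ comparisons. By the Lagrange conditions, the minimizer equals constants $u'$ on $a$ and $v'$ on $\bar a$ outside the retained sets. It is at most $u'$ on the retained $T_m$ and at least $v'$ on the retained $S_m$. Since $u'<v'$, the constraint $D(a,z)\ge\Delta$ is tight, and so $u'\ge u$ and $v'\le v$. Every omitted comparison is therefore violated. By strict convexity, omitting even one of the $n$ rivals lowers the rate and overestimates $Q_\varepsilon(\mu)$ by a factor exponential in $L$.

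## Abstract

The cover-based bound of Frey and Tolstikhin is strengthened for empirical risk minimization by weights that compare each cluster with all cluster centres at once. A polynomial-time version of the new bound has the asymptotically exact exponent for every set $A$ of classifiers on $L$ objects and every tie-breaking rule, under the following conditions. The train fraction $p$ and the least error rate $\nu$ are fixed in $(0,1/2]$, the threshold $\varepsilon$ stays below $c_p\nu$ by a fixed margin, and $L\varepsilon^2/\ln(L|A|)\to\infty$. The constant $c_p$ is explicit and equals $6/5$ for equal train and test sizes. Unless P = NP, no polynomial-time bound has the same guarantee for all $\nu$ with a larger constant.
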